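# What the PathFlow Loss Finds: Sharp Bounds on Its Error at the Transition State

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the minimum free energy path between two metastable states is a basic problem in molecular simulation. PathFlow [Liu et al., 2022] approaches it by minimizing the line integral of $|M\nabla U|$, where $U$ is the free energy and $M$ is the matrix induced by the collective variables. In this paper, we study the error that remains when this integral is minimized exactly over all paths. We consider smooth confining landscapes whose only critical points are two minima and a saddle, all nondegenerate. If the eigenvalues of $M$ vary by at most a factor $\kappa$, the minimizer overestimates the mean of the forward and backward barriers by at most $\kappa$. This factor is sharp for every constant $M$.

For $M=I+\delta K$ and small $\delta$, the path error is at least of order $\delta$ unless a curl condition holds, while the barrier obeys a dichotomy. Let $-\lambda$ be the negative and $\mu$ the smallest positive Hessian eigenvalue at the saddle. If $\lambda<\mu$, the transition state is recovered exactly. If $\mu<\lambda$ and $\mu$ is simple, the barrier error is $O(\delta^{2\lambda/(\lambda-\mu)})$. This order is attained, with an explicit constant, whenever two explicit integrals are nonzero. Their signs decide whether the minimizer bypasses the saddle or shows it as a false intermediate.

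## 1 INTRODUCTION

A molecular system moves between its metastable states only rarely, and the route it takes determines the mechanism and the rate of the transition. In the space of collective variables (CVs), this route is described by the minimum free energy path (MFEP) of Maragliano et al. [2006]. The MFEP is everywhere parallel to $M\nabla U$. Its highest point is the transition state, whose height enters the rate exponentially.

Liu et al. [2022] proposed PathFlow, a normalizing flow that maps a latent segment to a candidate path $P$. The path is trained on a discretization of

$$L(P)=\int_P |M\nabla U|\,|dl|. \tag{1}$$

They estimate the gradient of this loss by restraint simulations and bound the error of their estimators. Better estimators, larger flows and longer training can all bring the learned path closer to a minimizer of Eq. (1). How far these improvements can go therefore depends on how close that minimizer is to the MFEP.

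For $M=I$, Eq. (1) is the functional of Olender and Elber [1997], and on the landscapes considered here its minimizer is the MFEP. For other $M$, the field $M\nabla U$ is in general not a gradient, and the two curves separate. We quantify the separation on landscapes with two minima and one saddle. Our contributions are the following:

- We show that the worst-case ratio between the barrier of the minimizer and the true barrier is exactly the condition number of $M$, for every constant $M$ (Theorem 4.1).
- For $M=I+\delta K$, we prove a lower bound of order $\delta$ on the path error, unless the curl of $K\nabla U$ annihilates the tangent along the whole path (Theorem 4.2).
- For small $\delta$, we show that the transition state is found exactly when the unstable mode is strictly the softest mode of the saddle. When a simple stable mode is strictly the softest, we find the sharp exponent of the error (Theorem 4.3).

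## 2 RELATED LITERATURE

**Variational Path Finding.** Stachó et al. [2000] showed that the Olender–Elber principle need not produce a steepest descent path, and gave a sufficient condition under which it does. Their work concerns $M=I$. Our errors occur on landscapes where the case $M=I$ is exact. The geometric action of Heymann and Vanden-Eijnden [2008] treats a diffusion matrix covariantly and gives a loss that does not have these errors (Section 6). Related line integrals are used to train neural paths by Hegazy et al. [2026]. We know of no earlier quantitative analysis of the minimizers of Eq. (1) for $M\neq I$.

**Stability of Transition Paths.** Van Koten and Luskin [2018] proved stability and convergence results for the string method. Liu, Chen and Ortner [2022] proved that a nondegenerate minimum energy path is stable under perturbations of the energy. There the perturbed path is again a minimum energy path and crosses a saddle at its highest point. The perturbation studied here destroys that property.

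**Trajectories near a Saddle.** Maier and Stein [1997] found that, for non-gradient drifts, the most probable exit path generically reaches a saddle along the separatrix when the stable eigenvalue is the weaker one. This is the closest precedent for our dichotomy. In Hamiltonian dynamics, passage near a hyperbolic equilibrium is known to be governed by the slowest eigendirection and by the side from which orbits approach it [Turaev and Shilnikov, 1989, Bolotin and Rabinowitz, 1998]. Our cone argument and sign rule are instances of that principle. We also use the boundary value method of Shilnikov [1967] and an integral of the type introduced by Melnikov [1963]. What we add is the asymptotics of the global minimizer when the unperturbed path enters the saddle along a faster direction.

## 3 MODEL

### 3.1 MINIMUM FREE ENERGY PATH

**Assumption 3.1.** The free energy $U:\mathbb R^N\to\mathbb R$, $N\ge2$, is smooth and tends to $+\infty$ at infinity. It has exactly three critical points, all nondegenerate: minima $A,B$ and a saddle $C$ of index one. The matrix field $M$ is smooth and symmetric, with $mI\preceq M\preceq\kappa mI$ for some $m>0$ and $\kappa\ge1$.

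Write $b=M\nabla U$. By standard Morse theory, every path from $A$ to $B$ reaches the level $U(C)$, and the two orbits of $\dot z=-b(z)$ that leave $C$ end at $A$ and at $B$. Together they form the MFEP $\Gamma$. We define the barrier of a path as the mean of its forward and backward barriers:

$$\mathcal B(P)=\max_P U-\tfrac12\big(U(A)+U(B)\big).$$

**Remark 3.2.** Every pair $(U,M)$ with constant $M$ comes from a mechanical system. Take the linear CVs $M^{1/2}r$ and the potential $V(r)=U(M^{1/2}r)$.

### 3.2 MINIMIZERS OF THE PATH LOSS

A path is a continuous curve from $A$ to $B$ that is locally rectifiable away from the critical points. A *minimizer* is a path of least loss (1). We study this integral, which is the continuum limit of PathFlow's path loss, and leave out the likelihood term used to train the sampler.

Minimizers exist, and any sequence of paths whose losses tend to the infimum has a subsequence converging to one (Lemma A.1). Our results thus describe the limit of perfect training on paths.

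## 4 ERROR OF THE MINIMIZER

### 4.1 WORST-CASE ERROR

**Theorem 4.1.** *Under Assumption 3.1, every minimizer satisfies $\mathcal B(P)\le\kappa\,\mathcal B(\Gamma)$. Conversely, let $M$ be any constant positive definite matrix with condition number $\kappa>1$, and let $\kappa'<\kappa$. There is a free energy satisfying Assumption 3.1 for which every minimizer has $\mathcal B(P)\ge\kappa'\mathcal B(\Gamma)$.*

The proof is in Appendix B.

### 4.2 PATH ERROR UNDER WEAK ANISOTROPY

We now fix the landscape and take $M=I+\delta K$, where $K$ is a smooth bounded field of symmetric matrices and $\delta\downarrow0$. Let $P_\delta$ be any minimizer and $\Gamma_\delta$ the MFEP. Define the antisymmetric matrix

$$\Omega_{ij}=\partial_i(K\nabla U)_j-\partial_j(K\nabla U)_i .$$

**Theorem 4.2.** *Let $U$ satisfy Assumption 3.1, and suppose that $\Omega\nabla U$ does not vanish identically on $\Gamma_0$. There is $a>0$ such that, for all small $\delta$, $P_\delta$ contains a point at distance at least $a\delta$ from $\Gamma_\delta$.*

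The proof is in Appendix C.

### 4.3 BARRIER ERROR UNDER WEAK ANISOTROPY

Put $C$ at the origin and choose orthonormal coordinates $z=(x,y)\in\mathbb R\times\mathbb R^{N-1}$ in which

$$H=\nabla^2U(C)=\operatorname{diag}(-\lambda,H_\perp)$$

is diagonal. Let $\mu$ be the smallest eigenvalue of $H_\perp$, with eigenvector $e_2$. The two halves of $\Gamma_0$ are the solutions $\gamma_\pm$ of $\dot\gamma=-\nabla U(\gamma)$, normalized by $e^{-\lambda t}\gamma_\pm(t)\to\pm e_1$ as $t\to-\infty$.

Suppose that $\mu<\lambda$ and that $\mu$ is simple. Levinson's theorem [Eastham, 1989] states that if $R$ is integrable at $-\infty$, then $\dot\omega=-(H+R(t))\omega$ has a basis of solutions $e^{-H_{jj}t}(e_j+o(1))$ as $t\to-\infty$. Hence there are solutions of

$$\dot\omega_\pm=-\nabla^2U(\gamma_\pm)\,\omega_\pm,\qquad e^{\mu t}\omega_\pm(t)\to e_2\quad(t\to-\infty),$$

unique up to multiples of $\dot\gamma_\pm$. Define

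$$c_\pm=\frac1{2\mu}\int_{-\infty}^{\infty}\omega_\pm\cdot\Omega(\gamma_\pm)\,\dot\gamma_\pm\,dt. \tag{2}$$

The integrand is $O(e^{(\lambda-\mu)t})$ at $-\infty$ and decays exponentially at $+\infty$. Since $\Omega$ is antisymmetric, the choice of $\omega_\pm$ does not matter.

**Theorem 4.3.** *Let $U$ satisfy Assumption 3.1, and put $\mathcal E_\delta=\max_{P_\delta}U-U(C)$.*

*(i) If $\lambda<\mu$, then for all small $\delta$ the saddle $C$ is the unique highest point of $P_\delta$. In particular, $\mathcal E_\delta=0$.*

*(ii) Let $\mu<\lambda$, let $\mu$ be simple, and put $\alpha=\lambda/(\lambda-\mu)$. Then $\mathcal E_\delta=O(\delta^{2\alpha})$. If $c_+c_-\ne0$, then*

$$\mathcal E_\delta=(\mathcal E_*+o(1))\,\delta^{2\alpha}\qquad\text{with }\mathcal E_*>0,$$

*and every highest point of $P_\delta$ is at distance of order $\delta^\alpha$ from $C$. There are two cases.*

*(a) If $c_+c_-<0$, then for small $\delta$ the path passes through $C$, which is a strict local minimum of $U$ along it, and*

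$$\mathcal E_*=\frac{\lambda(\lambda-\mu)}{2\mu}\Big(\frac{\mu}{\lambda}\max(|c_+|,|c_-|)\Big)^{2\alpha}.$$

*(b) If $c_+c_->0$, then for small $\delta$ the path misses $C$. Put $k=\mu\sqrt{c_+c_-}/\lambda$ and*

$$Z(s)=2k^\alpha\sinh(\lambda s)\,e_1+k^{\alpha-1}\big(c_+e^{\mu s}+c_-e^{-\mu s}\big)e_2 .$$

*Then $\operatorname{dist}(C,P_\delta)\sim\delta^\alpha\min_s|Z(s)|$ and $\mathcal E_*=\max_s\frac12Z(s)^\top HZ(s)$.*

The proof is in Appendix D. The exponent has a simple origin. Followed back toward the saddle, each half of the minimizer looks like $\pm e^{\lambda t}e_1+\delta c_\pm e^{\mu t}e_2$. When $\mu<\lambda$, the second term overtakes the first at distance $\delta^\alpha$, however small $\delta$ is.

**Remark 4.4.** The exponent is attained on every landscape covered by part (ii). The numbers $c_\pm$ are linear in $K$. Near a regular point of $\gamma_+$, every smooth vector field has the form $K\nabla U$ with $K$ symmetric. Take flow-box coordinates $(t,u)$ there, with $\gamma_+=\{u=0\}$ and $du_1(\omega_+)=1$. The field dual to $u_1\chi\,dt$, for a bump function $\chi\ge0$, gives $c_+>0$ and $c_-=0$. The same can be done on $\gamma_-$, so every pair $(c_+,c_-)$ occurs.

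## 5 EXAMPLES: TWO DOUBLE WELLS

In both examples $N=2$, $\lambda=1$ and $M$ is constant. For $\mu>1$ the transition state is exact at small $\delta$, so we take $\mu<1$. In the plane, the integrand of Eq. (2) equals $\Omega_{12}\det(\omega_\pm,\dot\gamma_\pm)$. The determinant is a Wronskian and has the constant sign $\mp$.

**A false intermediate.** Let

$$U=\tfrac14(x^2-1)^2+\tfrac\mu2y^2,\qquad M=\begin{pmatrix}1&\delta\\ \delta&1\end{pmatrix}.$$

Here $\Omega_{12}=U_{xx}-\mu$, $\omega_\pm=e^{-\mu t}e_2$ and $x(t)=\pm e^t/\sqrt{1+e^{2t}}$. Using $U_{xx}\dot x=-\ddot x$ and integrating by parts gives $c_\pm=\int e^{-\mu t}\dot x\,dt=\pm c$, where

$$c=\int_0^1x^{-\mu}(1-x^2)^{\mu/2}\,dx>0.$$

The profile along the minimizer therefore has a local minimum at the true transition state, with a hump on each side. Its barrier error is asymptotic to $\frac{1-\mu}{2\mu}(\mu c\delta)^{2/(1-\mu)}$.

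**A bypassed saddle.** Let

$$U=\tfrac14(x^2-1)^2+\tfrac\mu2(y-x^2)^2,\qquad M=\operatorname{diag}(1,1+\delta).$$

Now $\Omega_{12}=-2\mu x$, and $\gamma_\pm$ stays in $\{\pm x>0\}$. By reflection symmetry,

$$c_+=c_-=c=\int|x|\,|\det(\omega_+,\dot\gamma_+)|\,dt>0.$$

Both extrema in Theorem 4.3(ii)(b) occur at $s=0$. The minimizer misses the saddle by $\sim\frac2\mu(\mu c\delta)^{1/(1-\mu)}$ and overestimates the barrier by $\sim\frac2\mu(\mu c\delta)^{2/(1-\mu)}$.

## 6 CONCLUSION AND PERSPECTIVE

The loss (1) has an error floor that more accurate gradients cannot remove. On a fixed landscape with weak anisotropy, the barrier is much more accurate than the path: in the cases of Theorem 4.3 its error is $o(\delta^2)$. Agreement of barriers is therefore weak evidence that the MFEP has been found. On alanine dipeptide, Liu et al. [2022] report the same barrier as the string method but a partly different path. This is consistent with our results, although their experiment has other sources of error.

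The floor disappears if the integrand is replaced by the covariant one of Heymann and Vanden-Eijnden [2008],

$$(\nabla U^\top M\nabla U)^{1/2}\,(dl^\top M^{-1}dl)^{1/2}.$$

Under Assumption 3.1, the proof of Lemma A.1(c), read in the metric $M^{-1}$, shows that $\Gamma$ is then the only minimizer. This loss needs only the quantities that PathFlow already estimates.

We have not treated $\lambda=\mu$, a multiple eigenvalue $\mu<\lambda$, or the exact order of the error when $c_+c_-=0$. The effects of discretization and of joint training with the likelihood also remain open.

## REFERENCES

S. V. Bolotin and P. H. Rabinowitz. A variational construction of chaotic trajectories for a reversible Hamiltonian system. *Journal of Differential Equations*, 148:364–387, 1998.

D. Burago, Y. Burago, and S. Ivanov. *A Course in Metric Geometry*. American Mathematical Society, 2001.

M. S. P. Eastham. *The Asymptotic Solution of Linear Differential Systems*. Oxford University Press, 1989.

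K. Hegazy, E. C-Y Yuan, A. Kumar, D. Morozov, D. Barter, M. W. Mahoney, T. Head-Gordon, and S. M. Blau. Neural network path optimization for finding transition states on a machine learned potential. arXiv:2611.22272, 2026.

M. Heymann and E. Vanden-Eijnden. The geometric minimum action method: A least action principle on the space of curves. *Communications on Pure and Applied Mathematics*, 61:1052–1117, 2008.

T. Liu, W. Gao, Z. Wang, and C. Wang. PathFlow: A normalizing flow generator that finds transition paths. In *Uncertainty in Artificial Intelligence*, PMLR 180:1232–1242, 2022.

X. Liu, H. Chen, and C. Ortner. Stability of the minimum energy path. arXiv:2204.00984, 2022.

R. S. Maier and D. L. Stein. Limiting exit location distributions in the stochastic exit problem. *SIAM Journal on Applied Mathematics*, 57:752–790, 1997.

L. Maragliano, A. Fischer, E. Vanden-Eijnden, and G. Ciccotti. String method in collective variables: Minimum free energy paths and isocommittor surfaces. *The Journal of Chemical Physics*, 125:024106, 2006.

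V. K. Melnikov. On the stability of the center for time-periodic perturbations. *Transactions of the Moscow Mathematical Society*, 12, 1963.

R. Olender and R. Elber. Yet another look at the steepest descent path. *Journal of Molecular Structure: THEOCHEM*, 398:63–71, 1997.

L. P. Shilnikov. On a Poincaré–Birkhoff problem. *Mathematics of the USSR-Sbornik*, 3, 1967.

L. L. Stachó, G. Dömötör, and M. I. Bán. On the reaction path concept of Olender and Elber. *Journal of Mathematical Chemistry*, 28, 2000.

D. V. Turaev and L. P. Shilnikov. On Hamiltonian systems with homoclinic curves of a saddle. *Soviet Mathematics Doklady*, 39, 1989.

B. Van Koten and M. Luskin. Stability and convergence of the string method for computing minimum energy paths. arXiv:1807.06094, 2018.

## A BASIC PROPERTIES OF MINIMIZERS

Let $J$ be the Jacobian matrix of $b$. Since $|b|\ge m|\nabla U|$, every path satisfies

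$$L(P)\ge m\int_P|dU|\ge2m\,\mathcal B(P). \tag{3}$$

**Lemma A.1.** *Under Assumption 3.1, the following hold.*

*(a) A minimizer exists. Every minimizing sequence has a subsequence that converges uniformly, after reparametrization, to a minimizer.*

*(b) A minimizer consists of one orbit from $A$ to $B$, or of two orbits meeting at $C$, of*

$$\ddot z=J^\top b,\qquad|\dot z|=|b|. \tag{4}$$

*Each of these orbits is defined for all real times.*

*(c) If $M=I$, then $\Gamma$ is the only minimizer.*

*Proof.* (a) Let $d(z,z')$ be the infimum of the loss over curves from $z$ to $z'$. The zeros of $b$ are isolated, so $d$ is a length metric inducing the Euclidean topology. Since $d(A,z)\ge m|U(z)-U(A)|$, closed bounded sets are compact. The claim follows from the Arzelà–Ascoli theorem and lower semicontinuity of length [Burago et al., 2001, Section 2.5].

(b) A shortest path is injective. Away from the zeros of $b$, it is a geodesic of the Riemannian metric $|b|^2I$. By Maupertuis' principle, it is an orbit of zero energy for the potential $-|b|^2/2$, which is Eq. (4). Reaching a zero of $b$ takes infinite time, because $b$ is locally Lipschitz.

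(c) Here $L(\Gamma)=2\mathcal B(\Gamma)$, so a minimizer gives equality in Eq. (3). Its tangent is then parallel to $\nabla U$ at every regular point, and $U$ rises and falls only once along it. Its highest point must be critical, hence equal to $C$. Its two halves are descent orbits from $C$. ∎

## B PROOF OF THEOREM 4.1

**Upper bound.** Along $\Gamma$ we have

$$|b|\,|dl|=\frac{|b|^2}{b\cdot\nabla U}\,|dU|\le\kappa m\,|dU|,$$

because $M^2\preceq\kappa mM$. Thus $L(\Gamma)\le2\kappa m\,\mathcal B(\Gamma)$, and Eq. (3) gives the claim.

**Lower bound.** After a rotation and a rescaling of $M$, we may assume $M=\operatorname{diag}(1,\kappa,\dots)$. In this appendix the coordinates are $(x,y,w)\in\mathbb R\times\mathbb R\times\mathbb R^{N-2}$. Choose $\ell$ with $\max\{\kappa',(\kappa+1)/2\}<\ell<\kappa$, and put

$$\phi=e^{-x^2},\qquad\psi=\Big(\frac{1-y^2}{1+y^2}\Big)^2\in[0,1],$$

$$U=\ell(1-\phi)+\phi\psi+\eta\big(x^2+(1-y^2)^2\big)+|w|^2,\qquad\eta>0.$$

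Then

$$U_x=2x\big[\phi(\ell-\psi)+\eta\big],\qquad U_y=y(y^2-1)\Big[\frac{8\phi}{(1+y^2)^3}+4\eta\Big].$$

Both brackets are positive. So Assumption 3.1 holds, with minima $(0,\pm1,0)$, a saddle at the origin, and $\mathcal B(\Gamma)=1+\eta$.

Let $R=\eta^{-1/4}$. Consider the polygon in $\{w=0\}$ through $(0,-1)$, $(R,-1)$, $(R,1)$ and $(0,1)$. Its first and last sides each cost at most $\ell+\eta R^2$. Its middle side costs at most $4R(\ell e^{-R^2}+\eta)+2\kappa(e^{-R^2}+\eta)$. Hence $\min L\le2\ell+o(1)$ as $\eta\to0$.

Now let $F=\ell(1-\phi)+\kappa\phi\psi$. Since $2\ell\ge\kappa+1$, we have $|\ell-\kappa\psi|\le\ell-\psi$. Along any path,

$$|dF|\le(\ell-\psi)|d\phi|+\kappa\phi|d\psi|\le|U_x||dx|+\kappa|U_y||dy|\le|b|\,|dl|.$$

The function $F$ vanishes at both minima. A minimizer crosses $\{y=0\}$ at some point, and we let $\phi_0$ be the value of $\phi$ there. Then

$$2\ell+2(\kappa-\ell)\phi_0\le L(P)\le2\ell+o(1).$$

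It follows that $\phi_0=o(1)$ and $\mathcal B(P)\ge\ell(1-\phi_0)=\ell-o(1)$. For small $\eta$ this exceeds $\kappa'(1+\eta)$. ∎

## C PROOF OF THEOREM 4.2

From now on $C=0$ and $b=\nabla U+\delta K\nabla U$, so that $J^\top-J=\delta\Omega$. Put $E=\delta+|z|$. Near the saddle,

$$b=Hz+O(E|z|),\qquad J=H+O(E). \tag{5}$$

Fix a small $\rho>0$, and let $t_\pm<0$ be the time at which $\gamma_\pm$ leaves the ball $|z|\le\rho$.

**Lemma C.1** (Half-orbits)**.** *As $\delta\to0$, $P_\delta$ converges uniformly to $\Gamma_0$ after reparametrization. For small $\delta$, it has a unique point closest to $C$. Cut it there and orient both pieces away from the cut. This gives solutions $z_\pm$ of Eq. (4), which we normalize to leave the ball at the times $t_\pm$. They start at times $-\tau_\pm$, where $\tau_\pm=\infty$ if $C\in P_\delta$.*

*Moreover, $\tau_\pm\to\infty$ and $z_\pm\to\gamma_\pm$ in $C^1$ on compact time intervals. With $\nu=\min(\lambda,\mu)/2$,*

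$$z_\pm\cdot\dot z_\pm\ge0,\qquad|z_\pm(t)|\le2\rho\,e^{-\nu(t_\pm-t)}\qquad(t\le t_\pm). \tag{6}$$

*Proof.* The metrics $d$ for $\delta$ and for $0$ agree up to a factor $1+O(\delta)$. Parametrize $P_\delta$ on $[0,1]$ with constant $d$-speed. By Arzelà–Ascoli and Lemma A.1(c), it converges uniformly to $\Gamma_0$ with its constant-speed parametrization.

Away from the critical points, the geodesic equation bounds the acceleration, so the convergence there is in $C^1$. For small $\rho$, $\Gamma_0$ crosses the sphere $|z|=\rho$ exactly twice, transversally. The same then holds for $P_\delta$.

Inside the ball, $f=|z|^2$ satisfies

$$\ddot f=2|b|^2+2Jz\cdot b=4|Hz|^2+O(E|z|^2)\ge4\nu^2f.$$

So the closest point is unique and $\dot f\ge0$ on each half. It follows that $f(t_\pm)\ge f(t)\cosh(2\nu(t_\pm-t))$, which gives Eq. (6). The closest point tends to $C$ and $|\dot z|\lesssim|z|$, so $\tau_\pm\to\infty$. Convergence on compact time intervals follows from continuous dependence on the data at $t_\pm$. ∎

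We drop the sign when only one half is involved, and write $t_1$ for $t_\pm$. Let $v=\dot z+b$, which measures the failure of the orbit to follow the force. Eq. (4) gives

$$\dot z=-b+v,\qquad\dot v=Jv+\delta\Omega b,\qquad|v|^2=2v\cdot b. \tag{7}$$

In particular, $|v|\le2|b|$.

**Lemma C.2** (First-order deviation)**.** *On compact time intervals, $v/\delta$ converges uniformly to the unique solution $V$ of*

$$\dot V=\nabla^2U(\gamma)V+\Omega\nabla U(\gamma) \tag{8}$$

*that is bounded as $t\to+\infty$. It satisfies $V\cdot\nabla U(\gamma)=0$.*

*Proof.* After a fixed time $t_2$, the orbit stays in a neighborhood of the minimum where $J+J^\top\succeq2m'I$ for some $m'>0$. There $\frac d{dt}|v|\ge m'|v|-O(\delta)$. Since $v$ is bounded, this forces $|v|=O(\delta)$ on $[t_2,\infty)$. Gronwall's inequality extends the bound to every fixed half-line.

Any subsequential limit of $v/\delta$ solves Eq. (8) and is bounded at $+\infty$. Such a solution is unique, because nonzero homogeneous solutions grow exponentially. Dividing the last identity in Eq. (7) by $\delta$ gives the orthogonality. ∎

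*Proof of Theorem 4.2.* By hypothesis and Eq. (8), $V(t_0)\ne0$ for some $t_0$ on one of the two halves. Near $\gamma(t_0)$, let $\Pi_\delta(z)$ be the point where the flow line of $b$ through $z$ meets the level set $\{U=U(\gamma(t_0))\}$. This map is smooth in $(z,\delta)$, and the kernel of its derivative is spanned by $b$.

For all small $\delta$, a fixed neighborhood of $\gamma(t_0)$ lies in the basin of one minimum. Only one half of $\Gamma_\delta$ can meet it, and that half crosses the level set once. So $\Pi_\delta$ is constant on the part of $\Gamma_\delta$ in this neighborhood. On the other hand,

$$\frac d{dt}\Pi_\delta(z(t))=D\Pi_\delta\,v=\delta\big(D\Pi_0(\gamma(t))V(t)+o(1)\big).$$

The leading term is nonzero at $t_0$, because $V(t_0)$ is nonzero and orthogonal to $\nabla U$. Thus $\Pi_\delta$ varies by at least a constant times $\delta$ along a short fixed piece of $P_\delta$. The maps $\Pi_\delta$ are uniformly Lipschitz, and the theorem follows. ∎

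## D PROOF OF THEOREM 4.3

### D.1 GEOMETRY NEAR THE SADDLE

Let $\Lambda=\operatorname{diag}(\lambda,H_\perp)$, so that $\Lambda^2=H^2$. On a half-orbit inside the ball, define

$$p=\dot z+\Lambda z.$$

By Eq. (6), $p\cdot z\ge z^\top\Lambda z$, and hence $|p|\asymp|z|$. Also, $|z|$ and $E$ are nondecreasing in time.

**Lemma D.1.** *The following hold inside the ball.*

*(a) Suppose the smallest eigenvalue of $\Lambda$ is simple, with unit eigenvector $e$. For every $\theta\in(0,\pi/4)$ there is $\varepsilon>0$ with the following property. If $E\le\varepsilon$ and $\angle(p,e)\le\theta$ at some time, then $\angle(p,e)\le\theta$ at all earlier times on the half-orbit.*

*(b) There is $\theta_0>0$ such that $\frac d{dt}U(z)<0$ whenever $E\le\theta_0$ and $p$ is within angle $\theta_0$ of $e_1$ or $-e_1$.*

*(c) If $C\notin P_\delta$, then $p_+\cdot p_-=O(E|z|^2)$ at the cut.*

*(d) If $C\in P_\delta$, then $2\Lambda z=p+O(E|z|)$ on each half-orbit.*

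*Proof.* (a) Eqs. (4) and (5) give $\dot p=\Lambda p+O(E|p|)$. Let $\varphi=\angle(p,e)$, and let $\Delta>0$ be the gap between the two smallest eigenvalues of $\Lambda$. Then

$$\frac d{dt}\log\tan\varphi\ge\Delta-O\Big(\frac E{\sin\varphi\cos\varphi}\Big).$$

For small $\varepsilon$ this is positive at $\varphi=\theta$. So $\varphi$ cannot reach $\theta$ from above as time increases.

(b) The pair $(z,\dot z)/|p|$ is bounded. Let $(\zeta,\xi)$ be a limit of such pairs along which $E\to0$ and $p/|p|\to\pm e_1$. Then $\xi+\Lambda\zeta=\pm e_1$ and $|\xi|=|\Lambda\zeta|$. These equations give $\xi_y=-H_\perp\zeta_y$ and $\xi_x=\lambda\zeta_x=\pm\frac12$. Therefore

$$\frac{\nabla U\cdot\dot z}{|p|^2}\to H\zeta\cdot\xi=-\tfrac14-|H_\perp\zeta_y|^2<0,$$

and the claim follows by compactness.

(c) At the cut, the halves have the same position and opposite velocities. Hence $p_+\cdot p_-=|\Lambda z|^2-|\dot z|^2=|Hz|^2-|b|^2$. Now use Eq. (5).

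(d) The vector $q=\Lambda z-\dot z$ satisfies $\dot q=-\Lambda q+O(E|z|)$ and tends to zero as $t\to-\infty$. Since $E|z|$ is nondecreasing, variation of constants gives $q=O(E|z|)$. Finally, $2\Lambda z=p+q$. ∎

We will also use the following observation. The highest points of $P_\delta$ tend to $C$, because $C$ is the only point of $\Gamma_0$ with $U\ge U(C)$. A highest point other than $C$ therefore lies on a half-orbit at a time tending to $-\infty$, and $\frac d{dt}U(z)=0$ there.

### D.2 PROOF OF PART (i)

When $\lambda<\mu$, Lemma D.1(a) applies with $e=\pm e_1$. Take $\theta=\min(\theta_0,\pi/8)$. As $t\to-\infty$,

$$\dot\gamma_\pm+\Lambda\gamma_\pm=\pm2\lambda e^{\lambda t}(e_1+o(1)).$$

So there is a fixed, sufficiently negative time $t'$ such that, for all small $\delta$, we have $E\le\min(\varepsilon,\theta_0)$ and $\angle(p_\pm,\pm e_1)\le\theta$ at time $t'$. These bounds persist at all earlier times.

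If $C\notin P_\delta$, then $|p_+\cdot p_-|\gtrsim|z|^2$ at the cut. This contradicts Lemma D.1(c) for small $\delta$, so $C\in P_\delta$. By Lemma D.1(b), $U$ decreases strictly along both halves before time $t'$. No point other than $C$ can therefore be highest. ∎

### D.3 ASYMPTOTICS OF A HALF-ORBIT

From now on $\mu<\lambda$ and $\mu$ is simple. Put

$$T=\frac{\log(1/\delta)}{\lambda-\mu},\qquad h=\delta^\alpha=e^{-\lambda T}=\delta e^{-\mu T},\qquad w(\tau)=e^{-\lambda\tau}+\delta e^{-\mu\tau}.$$

**Lemma D.2.** *As $t\to-\infty$, $e^{-\mu t}V_\pm(t)\cdot e_2\to2\mu c_\pm$.*

*Proof.* We have $V\perp\nabla U(\gamma)$, and the direction of $\nabla U(\gamma)$ tends to $\mp e_1$. So $|V_x|\le|V_y|$ for very negative $t$. Eq. (8) then gives

$$\frac d{dt}|V_y|\ge(\mu-O(e^{\lambda t}))|V_y|-O(e^{\lambda t}).$$

Integrating backward and using $\lambda>\mu$, we obtain $|V|=O(e^{\mu t})$.

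Next, $\frac d{dt}(\omega\cdot V)=-\omega\cdot\Omega\dot\gamma$, and $\omega\cdot V\to0$ at $+\infty$. By Eq. (2), $\omega\cdot V\to2\mu c$ at $-\infty$. The claim follows from $\omega=e^{-\mu t}(e_2+o(1))$. ∎

**Lemma D.3.** *Let $\rho$ be small enough. If $\delta\to0$ and $\tau\to\infty$ with $\tau\le\min(\tau_\pm,2T)$, then*

$$p_\pm(-\tau)=\pm2\lambda e^{-\lambda\tau}e_1+2\mu c_\pm\delta e^{-\mu\tau}e_2+o(w(\tau)). \tag{9}$$

*In particular, $|z_\pm(-\tau)|\lesssim w(\tau)$. If $c_\pm\ne0$, then $|z_\pm(-\tau)|\asymp w(\tau)$.*

*Proof.* Let $r=|z(-\tau)|$, which tends to zero by Eq. (6). On $[-\tau,t_1]$, Eqs. (5) and (7) give

$$\begin{aligned}
\dot x&=\lambda x+v_x+O(E|z|),&\dot v_x&=-\lambda v_x+O(E|v|+\delta|z|),\\
\dot y&=-H_\perp y+v_y+O(E|z|),&\dot v_y&=H_\perp v_y+O(E|v|+\delta|z|).
\end{aligned}\tag{10}$$

*Step 1: a priori bounds.* Introduce the weights and suprema

$$g(t)=\delta e^{\mu t}+re^{-\mu(t+\tau)/2},\qquad G(t)=e^{\lambda t}+g(t),$$

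$$\mathsf Z=\sup_{[-\tau,t_1]}\frac{|z|}G,\qquad\mathsf V=\sup_{[-\tau,t_1]}\frac{|v|}g.$$

Integrate the equations for $x$ and $v_y$ backward from $t_1$, where $|x|\le\rho$ and $|v_y|=O(\delta)$ by Lemma C.2. Integrate those for $y$ and $v_x$ forward from $-\tau$, where both are $O(r)$.

The kernels for $x$ and $y$ are bounded by $e^{-\lambda(u-t)}\mathbf 1_{u\ge t}$ and $e^{-\mu(t-u)}\mathbf 1_{u\le t}$. Each of these bounds $\mathcal K$ satisfies

$$\mathcal K(t,u)G(u)\le G(t),\qquad\int_{-\tau}^{t_1}\mathcal K(t,u)g(u)\,du\lesssim g(t).$$

The kernels for $v_x$ and $v_y$ are bounded by $e^{-\lambda(t-u)}\mathbf 1_{u\le t}$ and $e^{-\mu(u-t)}\mathbf 1_{u\ge t}$. Each of these satisfies

$$\mathcal K(t,u)g(u)\le g(t),\qquad\int_{-\tau}^{t_1}\mathcal K(t,u)\,\delta e^{\lambda u}\,du\lesssim e^{(\lambda-\mu)t_1}g(t).$$

Consequently,

$$\mathsf Z\le a_\rho+a_0\mathsf V+a_0\epsilon\,\mathsf Z,\qquad\mathsf V\le a_\rho+a_0\epsilon\,(\mathsf V+\mathsf Z),$$

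where $a_\rho$ is independent of $\delta$ and $\tau$, the constant $a_0$ is also independent of $\rho$, and

$$\epsilon=\int_{-\tau}^{t_1}E\,du+e^{(\lambda-\mu)t_1}\le\frac{2\rho}\nu+2\delta T+e^{(\lambda-\mu)t_1}.$$

As $\rho\to0$ we have $t_1\to-\infty$. Choosing first $\rho$ and then $\delta$ small makes $\epsilon$ as small as we wish. We can then absorb the terms containing $\epsilon$, and obtain $|z|\lesssim G$ and $|v|\lesssim g$.

*Step 2: leading terms.* Fix $t_*<t_1$. By Eq. (6), $\int_{-\tau}^{t_*}E\,du=O(e^{\nu t_*})+o(1)$.

The quantity $n=2\lambda x+v_x$ satisfies $\dot n=\lambda n+O(EG)$. Therefore

$$n(-\tau)=e^{-\lambda\tau}\,e^{-\lambda t_*}n(t_*)+G(-\tau)\big(O(e^{\nu t_*})+o(1)\big).$$

As $\delta\to0$, $e^{-\lambda t_*}n(t_*)$ tends to $2\lambda e^{-\lambda t_*}\gamma(t_*)\cdot e_1$. This in turn tends to $\pm2\lambda$ as $t_*\to-\infty$.

Similarly, $\dot v_y=H_\perp v_y+O(Eg+\delta e^{\lambda t})$ gives

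$$v_y(-\tau)=e^{-H_\perp(\tau+t_*)}v_y(t_*)+g(-\tau)\big(O(e^{\nu t_*}+e^{(\lambda-\mu)t_*})+o(1)\big).$$

Since $\mu$ is the simple smallest eigenvalue of $H_\perp$, Lemma C.2 shows that the first term equals

$$\delta e^{-\mu\tau}\big(e^{-\mu t_*}(V(t_*)\cdot e_2)\,e_2+o(1)\big).$$

Now let $\delta\to0$ and then $t_*\to-\infty$, using Lemma D.2. By Eq. (10), $p=(n,v_y)+O(E|z|)$. This proves Eq. (9) with the error $o(G(-\tau))=o(w(\tau)+r)$. Finally, $r\lesssim|p(-\tau)|\lesssim w(\tau)+o(r)$, so $r\lesssim w(\tau)$. ∎

### D.4 PROOF OF PART (ii)

**Step 1: the upper bound.** Suppose that a highest point other than $C$ occurs at time $-\tau$ on a half-orbit. Then $\tau\to\infty$. The ratio of the two scales in Eq. (9) is

$$\frac{\delta e^{-\mu\tau}}{e^{-\lambda\tau}}=e^{(\lambda-\mu)(\tau-T)}.$$

If $\tau-T\to-\infty$ along a subsequence, then $p/|p|\to\pm e_1$, and Lemma D.1(b) contradicts $\frac d{dt}U=0$. Hence $\tau\ge T-O(1)$. By monotonicity of $|z|$ and Lemma D.3, every highest point satisfies $|z|\lesssim h$. Thus $\mathcal E_\delta=O(h^2)$.

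Assume from now on that $c_+c_-\neq0$. Every sequence $\delta\to0$ has a subsequence to which Step 2 or Step 3 applies.

**Step 2: both $\tau_\pm-T$ tend to infinity.** This includes the case $C\in P_\delta$. Fix a small $\theta$. By Eq. (9), for a large fixed $s$ and small $\delta$, the vector $p_\pm(-T-s)$ is within angle $\theta$ of $\operatorname{sgn}(c_\pm)e_2$. By Lemma D.1(a), the same holds at all earlier times. If $C\notin P_\delta$, this contradicts Lemma D.1(c). So $C\in P_\delta$.

By Lemma D.1(d), $z_\pm$ is within angle $O(\theta)$ of $\operatorname{sgn}(c_\pm)e_2$ near $C$. Since $e_2^\top He_2>0$, the point $C$ is a strict local minimum of $U$ along the path.

Suppose that $c_+c_->0$. Take one point on each half at the same small distance $r$ from $C$. The segment joining them has loss $O(\theta r^2)$. The part of $P_\delta$ joining them passes through $C$ and has loss $\gtrsim r^2$, because $|b|\gtrsim|z|$. For small $\theta$ this contradicts minimality. Hence $c_+c_-<0$.

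Eq. (9) and Lemma D.1(d) give, locally uniformly in $s$,

$$h^{-1}z_\pm(s-T)\to\pm e^{\lambda s}e_1+c_\pm e^{\mu s}e_2.$$

On the limit curves, the quadratic form $\frac12z^\top Hz$ equals $\frac12(\mu c_\pm^2e^{2\mu s}-\lambda e^{2\lambda s})$. Its maximum occurs at $e^{(\lambda-\mu)s}=\mu|c_\pm|/\lambda$ and equals

$$\frac{\lambda(\lambda-\mu)}{2\mu}\Big(\frac{\mu|c_\pm|}\lambda\Big)^{2\alpha}>0.$$

By Step 1, no highest point has $s\to+\infty$. By monotonicity of $|z|$, points with $s\to-\infty$ have $|z|=o(h)$, so they are not highest either. Since $U-U(C)=\frac12z^\top Hz+O(|z|^3)$, this gives the constant in case (a).

**Step 3: one of $\tau_\pm-T$ is bounded above.** Say $\tau_+\le T+O(1)$. Then $C\notin P_\delta$, and its distance to the path is $r\asymp w(\tau_+)\gtrsim h$.

Apply Lemma D.3 to the other half with $\tau=\min(\tau_-,2T)$. It gives $h\lesssim r\le|z_-(-\tau)|\lesssim w(\tau)$, so $\tau_-\le T+O(1)$ as well. Thus Eq. (9) holds for both halves at the cut, and $w(\tau_+)\asymp r\asymp w(\tau_-)$. Since $w(\tau+s)\le e^{-\mu s}w(\tau)$ for $s\ge0$, it follows that $\tau_+-\tau_-=O(1)$.

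Put $\bar\tau=(\tau_++\tau_-)/2$, $X=e^{-\lambda\bar\tau}$ and $Y=\delta e^{-\mu\bar\tau}$. Substituting Eq. (9) into Lemma D.1(c) yields

$$\mu^2c_+c_-Y^2-\lambda^2X^2=o(X^2+Y^2).$$

This forces $c_+c_->0$ and $X/Y\to k$. Since $X/Y=e^{-(\lambda-\mu)(\bar\tau-T)}$, we get $\bar\tau=T+O(1)$ and

$$X\sim k^\alpha h,\qquad Y\sim k^{\alpha-1}h.$$

Join the halves into one orbit $\tilde z(s)$, equal to $z_+(s-\bar\tau)$ on one side and to $z_-(-s-\bar\tau)$ on the other. The cut lies at the bounded time $s_0=(\tau_--\tau_+)/2$, which converges along a subsequence. By Eqs. (4) and (5), $\tilde z/h$ converges locally uniformly to a solution of $\ddot Z=\Lambda^2Z$. Eq. (9) determines its data at the cut, and hence

$$\begin{aligned}
\Lambda Z+\dot Z&=2\lambda k^\alpha e^{\lambda s}e_1+2\mu c_+k^{\alpha-1}e^{\mu s}e_2,\\
\Lambda Z-\dot Z&=-2\lambda k^\alpha e^{-\lambda s}e_1+2\mu c_-k^{\alpha-1}e^{-\mu s}e_2.
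\end{aligned}$$

Adding these equations gives the curve $Z$ in case (b).

The closest point occurs at bounded $s$. By Step 1, so do all highest points. This proves the formulas for the distance and for $\mathcal E_*$. Both constants are positive, because $Z\cdot e_1$ vanishes only at $s=0$, where $Z(0)=k^{\alpha-1}(c_++c_-)e_2\ne0$.

**Step 4: conclusion.** Step 2 can occur only if $c_+c_-<0$, and Step 3 only if $c_+c_->0$. The limits do not depend on the subsequence, so the asymptotics hold as $\delta\to0$ for any choice of minimizers. Finally, a highest point satisfies $|z|\lesssim h$ by Step 1 and $|z|^2\gtrsim\mathcal E_\delta\asymp h^2$. Its distance from $C$ is therefore of order $\delta^\alpha$. ∎
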